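# The Donoho–Tanner Bound and Nesterov Hard Thresholding in Redundant Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the strong Donoho–Tanner bound for orthonormal bases holds, with the same exponent, for $\ell_1$-analysis recovery in every tight frame, once sparsity is divided by redundancy. For an equal-norm frame of $N'$ vectors in $\mathbb R^N$, about $2e\,(KN/N')\log(N'/K)$ Gaussian measurements therefore recover all signals with $K$ nonzero analysis coefficients. The explicit uniform bound in the literature is about $10K\log(eN'/K)$. The proof joins Gordon's comparison theorem with the Brascamp–Lieb inequality. We also treat the Nesterov iterative hard thresholding (NIHT) algorithm of Cevher and Jafarpour, which had only an online guarantee. We give an *a priori* guarantee for it in any tight frame and determine its noise gain up to an absolute constant.

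## 1 Introduction

We study recovery of $x\in\mathbb R^N$ from $u=\Phi x+n$, where $\Phi\in\mathbb R^{M\times N}$, $M<N$, and $Dx$ has $K$ significant entries. Here $D\in\mathbb R^{N'\times N}$ is a tight frame with redundancy $R=N'/N$.

When $R=1$, algorithms are judged against the Donoho–Tanner curves in the plane $(M/N,K/M)$. Cevher and Jafarpour [1] assess NIHT in this way. They then recover a signal with $K\approx1000$ Gabor coefficients from $M=80$ measurements, with $R=43$. That experiment has $K/M\approx12$ and does not fit on the diagram. *Where on the Donoho–Tanner diagram does a redundant frame belong?*

We show that it can be placed at $(M/N,\;K/(RM))$. If this point lies below the classical strong curve, one Gaussian matrix recovers all such signals, however coherent the frame is. We then identify the condition under which NIHT itself is stable.

## 2 Preliminaries

Throughout, $D^TD=I$, the rows $d_j$ of $D$ are nonzero, and $\|\cdot\|$ is the Euclidean norm. Put $c_j=\|d_j\|^2$, so that $\sum_jc_j=N$. For an index set $S$, define its *weight* and a seminorm by
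$$c(S)=\sum_{j\in S}c_j,\qquad \|x\|_S=\sum_{j\in S}\|d_j\|\,|\langle d_j,x\rangle| .$$
We write $\|x\|_D$ when $S$ contains every index. Given $n_0\ge\|n\|$, the $\ell_1$-analysis estimate is
$$\hat x\in\arg\min\{\|z\|_D:\ \|u-\Phi z\|\le n_0\}.\tag{1}$$
For an *equal-norm* frame, $c(S)=|S|/R$, and (1) minimizes the usual $\|Dz\|_1$. A *Gaussian* $\Phi$ has independent $\mathcal N(0,1/M)$ entries.

Let $\varphi$ and $Q$ be the standard normal density and upper tail, and let $H$ be the binary entropy in nats. For $0<\varepsilon<\delta<1$, define $t,b>0$ by
$$\delta t\,(1-2Q(t))=2(1-\delta)\varphi(t),\qquad \delta b\,Q(b)=(\delta-\varepsilon)\varphi(b).\tag{2}$$
Both solutions exist and are unique by monotonicity, since $bQ(b)/\varphi(b)=\int_0^\infty e^{-y-y^2/(2b^2)}dy$ increases from 0 to 1. Set
$$\Psi(\delta,\varepsilon)=\Big[H(\delta)+\delta H(\tfrac\varepsilon\delta)+\delta\log2\Big]+\Big[\tfrac{\delta b^2}2+(\delta-\varepsilon)\log Q(b)\Big]+\Big[(1-\delta)\log(1-2Q(t))-\tfrac{\delta t^2}2\Big].\tag{3}$$
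This is Donoho's net exponent [2]. The brackets account for the number of faces, the internal angles and the external angles of the cross-polytope.

We say that $(\delta,\varepsilon)$ is *below the strong curve* if $\Psi(\delta',\varepsilon)<0$ for all $\delta'\in[\delta,1)$. In an orthonormal basis, this is the condition under which [2] proves recovery of all $\varepsilon N$-sparse vectors from $\delta N$ measurements. The curve passes through $\varepsilon/\delta\approx0.089$ at $\delta=1/2$, and behaves like $1/(2e\log(1/\delta))$ as $\delta\to0$ [3].

Finally, $\mathcal M_K$ keeps $K$ entries of largest magnitude, with ties broken arbitrarily. We write $\|w\|_{(K)}=\|\mathcal M_K(w)\|$, which is a norm, and $\sigma_k(w)=\|w-\mathcal M_k(w)\|_1$.

## 3 The strong curve and the NIHT algorithm in tight frames

Uniform guarantees based on the dictionary restricted isometry property ask for $M\gtrsim K\log(N'/K)$. This is so both for $\ell_1$-analysis [4] and for hard thresholding [5, 6]. Kabanava and Rauhut [7] obtain the explicit bound $M\approx10K\log(eN'/K)$ for tight frames, and ask whether the Donoho–Tanner analysis extends to this setting. Writing $\Phi=\tilde\Phi D$ with $\tilde\Phi$ Gaussian lowers their 10 to $2e$, but still counts all $K$ coefficients.

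Genzel, Kutyniok and März [8] give a bound in terms of the Gram matrix that does benefit from redundancy. It concerns one fixed signal. A direct union bound over supports loses the benefit, because there are about $e^{RNH(K/N')}$ of them. Our main result shows that uniformity costs no more than in the classical bound for a basis.

**Theorem 1** *Let $D$ be any tight frame, $\Phi$ Gaussian, and $0<s\le N/2$. Put $\delta=M/N$ and $\varepsilon=s/N$. Let $P_{\rm fail}$ be the probability that some $x$ with $c(\operatorname{supp}Dx)\le s$ is not the unique solution of (1) when $n_0=0$.*

*(i) If $(\delta,\varepsilon)$ is below the strong curve, then*
$$P_{\rm fail}\le 2(b/t)^2\,e^{N\Psi(\delta,\varepsilon)}.$$

*(ii) In that case there is $C=C(\delta,\varepsilon)$ such that, with probability at least $1-2(b/t)^2e^{N\Psi(\delta,\varepsilon)/2}$,*
$$\|\hat x-x\|_D\le C\big(\|x\|_{S^c}+\sqrt s\,n_0\big)$$
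*for all $x$, all $\|n\|\le n_0$ and all $S$ with $c(S)\le s$.*

*(iii) For any $\vartheta\in(0,1)$, we have $P_{\rm fail}\le\vartheta$ whenever*
$$M\ge 2e\,s\log(N/s)+8s+2\log(6/\vartheta).$$

The number $N'$ of frame vectors appears nowhere. The proof uses Gordon's theorem [9] in exponential form, as Stojnic [10] does for bases. We write the worst case over supports as a sum over coefficients, and bound its Laplace transform by the Brascamp–Lieb inequality. The use of that inequality to compare frames with bases comes from convex geometry [11, 12].

We now turn to NIHT. Let $f(x)=\|u-\Phi x\|^2$, $\tau_i=2/(i+3)$, $\alpha_1=0$ and $z_0=0$. The recursion of [1] is
$$x_i=D^T\alpha_i,\qquad y_i=x_i-\tfrac1L\nabla f(x_i),\qquad z_i=z_{i-1}-\tfrac{i+1}{2L}\nabla f(x_i),$$
$$v_{i+1}=\tau_iz_i+(1-\tau_i)y_i,\qquad \alpha_{i+1}=\mathcal M_K(Dv_{i+1}).\tag{4}$$
We take $L=2$, the restricted Lipschitz scale of a normalized $\Phi$.

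Restricted isometry guarantees are known for momentum formed from successive iterates [13] and for alternating-direction variants [14]. A support exploration method with accumulated gradients is analyzed in [15]. The difficulty in (4) is that $z_i$ is never thresholded or discounted, so it integrates the noise. Its effect is governed by
$$q=\min_{\|\lambda\|=1}\|D\Phi^T\lambda\|_{(K)}.$$
A lower bound on $q$ is a dual form, for frames, of the quotient property used to study equality-constrained basis pursuit [16].

**Theorem 2** *Let $K=4k\le N'/4$. Suppose that $\Phi$ has full row rank and*
$$\big|\,\|\Phi D^T\beta\|^2-\|D^T\beta\|^2\,\big|\le\|\beta\|^2/50\quad\text{whenever }\|\beta\|_0\le4K.\tag{5}$$
*Put $\Delta=\sigma_k(Dx)/\sqrt k+\|n\|$. There is an absolute constant $C$ such that, for all $x$, $n$ and $i\ge1$,*
$$\|x_i-x\|\le\|\alpha_i-Dx\|\le\frac C{q^2}\Big(\frac{\|x\|}i+\Delta\Big).$$
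*The long-run error $\Gamma=\limsup_i\big(\frac1i\sum_{j\le i}\|\alpha_j-Dx\|^2\big)^{1/2}$ satisfies $\Gamma\le C\Delta/q$. Conversely, $\Gamma\ge1/(2q)$ for $x=0$ and some unit vector $n$.*

Thus the worst-case root-mean-square noise gain of the NIHT coefficients has order exactly $1/q$. Both theorems are proved in the appendix.

## 4 Consequences

**Phase transition.** For an equal-norm frame, Theorem 1 applies with $s=K/R$. For example, with $M=N/2$ and $R=43$, it permits $K\approx3.8M$ as $N$ grows.

The scaling is the right one for a frame-independent bound. If $D$ consists of $R$ copies of $I/\sqrt R$, then (1) is ordinary basis pursuit at sparsity $K/R$. Any improvement of the curve for all frames must therefore also hold for bases.

Like its classical counterpart, our bound is only a sufficient condition, and individual frames may do much better. Inequality (10) below is slightly stronger than what we extract from it, in the same way that [10] refines [2]. The experiment of [1] moves to height $K/(RM)\approx0.29$. It is then on the diagram, but still outside the region that our bound certifies.

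**General analysis operators.** Let $\Omega$ have rank $N$ and nonzero rows $\omega_j\in\mathbb R^N$. Lewis's theorem [17, 18] provides weights $c_j>0$ such that
$$c_j^2=\omega_j^T\Sigma^{-1}\omega_j,\qquad \Sigma=\sum_l\omega_l\omega_l^T/c_l.$$
The vectors $d_j=c_j^{-1/2}\Sigma^{-1/2}\omega_j$ form a tight frame with $\|d_j\|^2=c_j$, and $\|\Omega x\|_1=\|\Sigma^{1/2}x\|_D$. The change of variables $x\mapsto\Sigma^{1/2}x$ gives the following.

**Corollary 1** *Theorem 1 holds for minimization of $\|\Omega z\|_1$ when supports are weighted by the Lewis weights and $\Phi$ has independent $\mathcal N(0,\Sigma/M)$ rows.*

**NIHT with over-complete dictionaries.** The Brascamp–Lieb inequality also supplies the lower bound on $q$ that Theorem 2 needs.

**Corollary 2** *There are absolute constants $C_0,\varepsilon_0>0$ with the following property. Let $D$ be equal-norm, $s=K/R\le\varepsilon_0N$, and $m=s\log(eN/s)$. If $\Phi$ is Gaussian and $C_0m\le M\le2C_0m$, then (5) and $q\ge1/(4\sqrt{C_0})$ hold with probability at least $1-3e^{-m}$.*

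Some upper limit on $M$ is necessary. The proof also shows that $\mathbb Eq^2\le2m/M$ for every $M$. By Theorem 2, adding measurements without raising $K$ eventually makes NIHT more sensitive to noise.

## 5 Conclusion

The strong Donoho–Tanner bound is valid in every tight frame when a support is measured by its weight. NIHT works on the same scale, and its stability is decided by a quotient constant. Our NIHT constants are not sharp, and the analysis does not cover the choice of $L$ from the matrix norm. The advantage over $\ell_1$ minimization observed in [1] remains unproved.

## Appendix: Proofs

Let $\gamma\sim\mathcal N(0,1)$, $g\sim\mathcal N(0,I_N)$, and a chi variable $\chi$ with $M$ degrees of freedom be independent of each other and of $\Phi$. Put $\bar d_j=d_j/\|d_j\|$ and $\gamma_j=\langle\bar d_j,g\rangle$. We use three published results.

*Brascamp–Lieb* [11]. Since $\sum_jc_j\bar d_j\bar d_j^T=I$, nonnegative integrable functions satisfy $\int\prod_jf_j(\langle\bar d_j,x\rangle)^{c_j}dx\le\prod_j(\int f_j)^{c_j}$. Taking $f_j=e^\psi\varphi$ gives
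$$\mathbb E\exp\Big(\sum_jc_j\psi(\gamma_j)\Big)\le\big(\mathbb Ee^{\psi(\gamma)}\big)^N.\tag{6}$$

*Gordon* [9, Lemma 3.1]. For Gaussian $\Phi$ and a nonempty compact subset $T$ of the unit sphere, let $X=\sqrt M\min_{h\in T}\|\Phi h\|$ and $W=\max_{h\in T}\langle g,h\rangle$. Then $X+\gamma$ stochastically dominates $\chi-W$. Hence, for $\theta>0$,
$$e^{\theta^2/2}\,\mathbb Ee^{-\theta X}\le\mathbb Ee^{-\theta\chi}\;\mathbb Ee^{\theta W}.\tag{7}$$

*Matrix deviation* [19]. For Gaussian $\Phi$ and a symmetric subset $T$ of the unit ball, with probability at least $1-2e^{-r^2}$,
$$\sup_{v\in T}\big|\|\Phi v\|-\|v\|\big|\le \frac C{\sqrt M}\Big(\mathbb E\sup_{v\in T}\langle g,v\rangle+r\Big).\tag{8}$$

### Proof 1 (Theorem 1)

For now, let $0<t<b$ and $0<\kappa\le1$ be arbitrary. Put
$$\sigma=t/b,\qquad p=1-\sigma^2,\qquad F_\kappa=\frac2\sigma e^{(b^2-t^2)/(2\kappa^2)},\qquad A=1-2Q(t)+F_1Q(b).$$
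Completing squares gives
$$A=\mathbb Ee^{p(|\gamma|-t)_+^2/2}\le\mathbb Ee^{p(|\gamma|+t/\kappa)^2/2}\le2\,\mathbb Ee^{p(\gamma+t/\kappa)^2/2}=F_\kappa.\tag{9}$$
Let $T$ be the compact set of unit vectors $h$ such that $\|h\|_S\ge\kappa\|h\|_{S^c}$ for some $S$ with $c(S)\le s$. We bound the probability that $\Phi$ is small somewhere on $T$. If $T$ is empty, that probability is zero, so assume otherwise.

*Step 1: all supports at once.* Take $h\in T$ with its set $S$, and let $\beta_j=|\langle\bar d_j,h\rangle|$. Then $\sum_jc_j\beta_j^2=1$ and $\|h\|_S=\sum_Sc_j\beta_j$. By tightness and Cauchy–Schwarz,
$$\langle g,h\rangle\le\sum_jc_j|\gamma_j|\beta_j+\frac t\kappa\|h\|_S-t\|h\|_{S^c}\le\sqrt{Z_S},$$
where
$$Z_S=\sum_{j\in S}c_j(|\gamma_j|+t/\kappa)^2+\sum_{j\notin S}c_j(|\gamma_j|-t)_+^2.$$
Thus $W\le\sqrt Z$ for $Z=\max_{c(S)\le s}Z_S$. For $\nu\ge0$, define
$$\psi(y)=\max\Big\{\tfrac p2(|y|+t/\kappa)^2-\nu,\ \tfrac p2(|y|-t)_+^2\Big\}.$$
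Every admissible $S$ satisfies $pZ_S/2\le\nu s+\sum_jc_j\psi(\gamma_j)$. So (6) yields
$$\mathbb Ee^{pZ/2}\le e^{\nu s}\big(\mathbb Ee^{\psi(\gamma)}\big)^N.\tag{10}$$
By (9), $\mathbb Ee^{\psi(\gamma)}\le e^{-\nu}F_\kappa+A$. Choose $e^\nu=(1-\varepsilon)F_\kappa/(\varepsilon A)$, which is at least 1 by (9) and $\varepsilon\le1/2$. This gives
$$\mathbb Ee^{pZ/2}\le e^{NJ_\kappa},\qquad J_\kappa=H(\varepsilon)+\varepsilon\log F_\kappa+(1-\varepsilon)\log A.$$

*Step 2: comparison.* Take $\theta=p\sqrt M/\sigma$ in (7). We have $\theta W\le\theta^2/(2p)+pZ/2$ and $\theta^2/(2p)-\theta^2/2=pM/2$. Hence
$$\mathbb Ee^{-\theta X}\le e^{pM/2}\,\mathbb Ee^{-\theta\chi}\,e^{NJ_\kappa}.$$
The density of $\chi$ is proportional to $r^{M-1}e^{-r^2/2}$. Substituting $r=\sigma y$ shows that
$$e^{pM/2}\,\mathbb Ee^{-\theta\chi}=\sigma^M\,\mathbb Ee^{p(\chi-\sqrt M)^2/2}.$$

The Chernoff bound for either tail of $\chi^2$ at $Mz$ is $(ze^{1-z})^{M/2}$. With $z=(1+a)^2$ and $\log(1+a)\le a$, it gives $\mathbb P(|\chi-\sqrt M|>y)\le2e^{-y^2/2}$. Integrating this tail bounds the last expectation by $1+2p/(1-p)\le2/\sigma^2$. Markov's inequality now gives, for $\eta\ge0$,
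$$\mathbb P\Big(\min_{h\in T}\|\Phi h\|\le\eta\Big)\le\frac2{\sigma^2}\exp\Big(N\big[\delta\log\sigma+J_\kappa+\delta\eta p/\sigma\big]\Big).\tag{11}$$

*Step 3: the exponent.* Let $t,b$ solve (2). The two summands of $A$ are then
$$1-2Q(t)=(1-\delta)\frac{2\varphi(t)}{\delta t},\qquad F_1Q(b)=(\delta-\varepsilon)\frac{2\varphi(t)}{\delta t}.$$
They are in the ratio $(1-\delta):(\delta-\varepsilon)$, so
$$(1-\varepsilon)\log A=(1-\delta)\log(1-2Q(t))+(\delta-\varepsilon)\log(F_1Q(b))+(1-\varepsilon)H\big(\tfrac{\delta-\varepsilon}{1-\varepsilon}\big).$$
Use the identities $H(\varepsilon)+(1-\varepsilon)H(\frac{\delta-\varepsilon}{1-\varepsilon})=H(\delta)+\delta H(\varepsilon/\delta)$ and $\sigma F_1=2e^{(b^2-t^2)/2}$. Comparison with (3) gives
$$\delta\log\sigma+J_1=\Psi(\delta,\varepsilon).\tag{12}$$
This computation is algebraic and does not require $t<b$.

We must check that $t<b$ below the strong curve. Replace $\delta$ in (2) by $\delta'\in[\delta,1)$. The solutions are continuous in $\delta'$. As $\delta'\to1$, $t$ tends to zero and $b$ has a positive limit. If $t\ge b$ at $\delta$, then $t=b$ at some $\delta'$. There $\sigma=1$, $F_1=2$ and $A=1$, so (12) gives $\Psi(\delta',\varepsilon)=H(\varepsilon)+\varepsilon\log2>0$, a contradiction.

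*Step 4: recovery.* Take $\kappa=1$ and $\eta=0$. Outside the event in (11), every nonzero $h\in\ker\Phi$ has $\|h\|_S<\|h\|_{S^c}$ for all admissible $S$. If $Dx$ is supported in $S$, then
$$\|x+h\|_D\ge\|x\|_D-\|h\|_S+\|h\|_{S^c}>\|x\|_D.$$
So (11) bounds $P_{\rm fail}$, and (12) proves (i).

For (ii), choose $\kappa<1$ and $\eta>0$, depending only on $(\delta,\varepsilon)$, so that the bracket in (11) is at most $\Psi/2$. Outside the event in (11), all $h$ and all admissible $S$ satisfy
$$\|h\|_S\le\kappa\|h\|_{S^c}+\sqrt s\,\|\Phi h\|/\eta.$$
Indeed, either the first term suffices, or $h/\|h\|\in T$ and $\|h\|_S\le\sqrt s\|h\|\le\sqrt s\|\Phi h\|/\eta$. For $h=\hat x-x$, optimality gives $\|h\|_{S^c}\le\|h\|_S+2\|x\|_{S^c}$, and feasibility gives $\|\Phi h\|\le2n_0$. Combining these,
$$\|h\|_D\le\frac4{1-\kappa}\Big(\|x\|_{S^c}+\frac{\sqrt s\,n_0}\eta\Big).$$

For (iii), use (11) with $\kappa=1$, $\eta=0$, $t^2=2\log(1/\varepsilon)$ and $b^2=et^2$. Then $F_1=2\sqrt e\,\varepsilon^{1-e}$. Since $Q(b)\le e^{-b^2/2}/2$, we have $A\le1+\sqrt e\,\varepsilon$. With $H(\varepsilon)\le\varepsilon\log(e/\varepsilon)$, this gives
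$$J_1\le\varepsilon\big(e\log(1/\varepsilon)+\tfrac32+\log2+\sqrt e\big)\le\varepsilon\big(e\log(1/\varepsilon)+4\big).$$
Hence $P_{\rm fail}\le2e\exp(-M/2+es\log(N/s)+4s)$, which proves (iii). ∎

### Proof 2 (Theorem 2)

Write $B=\Phi D^T$, $P=DD^T$ and $E=P-B^TB$. By (5), every principal submatrix of $E$ of order $4K$ has norm at most $0.02$. So for $2K$-sparse $\beta$ and any $\lambda$,
$$\|E\beta\|_{(2K)}\le0.02\|\beta\|,\qquad\|B\beta\|^2\le1.02\|\beta\|^2,\qquad\|B^T\lambda\|_{(2K)}\le1.01\|\lambda\|.\tag{13}$$
Together with the rank assumption, this gives $0<q\le1.01$.

Let $a=\mathcal M_{2k}(Dx)$, $\bar a=Dx-a$ and $\tilde n=n+B\bar a$, so that $u=Ba+\tilde n$. Split $Dx$ into blocks of $k$ entries in decreasing order of magnitude. Each block after the first has Euclidean norm at most $k^{-1/2}$ times the $\ell_1$ norm of its predecessor. Summing over the blocks of $\bar a$ and using (13) gives $\|\bar a\|\le\Delta$ and $\|\tilde n\|\le2\Delta$.

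*Step 1: the recursion.* Define
$$h_i=\alpha_i-a,\qquad \lambda_i=\frac1{i+3}\sum_{j=1}^i(j+1)(u-B\alpha_j).$$
Each $h_i$ is $2K$-sparse, and $\tau_iz_i=\Phi^T\lambda_i$. Since $Pa=a+(I-P)\bar a$, recursion (4) gives
$$w_i:=Dv_{i+1}-a=B^T\lambda_i+\xi_i,\qquad \xi_i=-\tau_ia+(1-\tau_i)\big((I-P)\bar a+Eh_i+B^T\tilde n\big).$$
By (13),
$$\|\xi_i\|_{(2K)}\le0.02\|h_i\|+\zeta_i,\qquad\zeta_i:=\tau_i\|x\|+4\Delta.$$

*Step 2: thresholding.* Write $w=w_i$ and $h=h_{i+1}=\mathcal M_K(a+w)-a$. We claim that
$$\langle w,h\rangle\ge(1-2^{-3/2})\|h\|^2,\qquad\|w\|_{(K)}\le(1+\sqrt2)\|h\|.\tag{14}$$
The first inequality is the relative concavity bound of Liu and Barber [20]. We include the short argument.

Let $S$ be the kept set, $\mu$ the smallest kept magnitude, $I=\operatorname{supp}a$, and $\ell=|I\setminus S|\le K/2$. Then $|S\setminus I|\ge K/2+\ell$, so $\|h_{S\setminus I}\|\ge\mu\sqrt{K/2+\ell}$. The discarded vector $w-h$ vanishes on $S$ and has entries of magnitude at most $\mu$. Therefore
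$$|\langle w-h,h\rangle|\le\mu\sqrt\ell\,\|h_{I\setminus S}\|\le2^{-1/2}\|h_{S\setminus I}\|\|h_{I\setminus S}\|\le2^{-3/2}\|h\|^2.$$
Also $\|w-h\|_{(K)}\le\mu\sqrt K\le\sqrt2\|h\|$. This proves (14).

*Step 3: the accumulated residual contracts.* Let $\rho=(i+2)/(i+3)\in[3/4,1]$ and $\lambda'=\lambda_i-\rho Bh$. Then $\lambda_{i+1}=\frac{i+3}{i+4}(\lambda'+\rho\tilde n)$. By (13) and (14),
$$\begin{aligned}\|\lambda'\|^2&=\|\lambda_i\|^2-2\rho\langle w-\xi_i,h\rangle+\rho^2\|Bh\|^2\\&\le\|\lambda_i\|^2+\rho\big[-0.27\|h\|^2+2(0.02\|h_i\|+\zeta_i)\|h\|\big]\\&\le\|\lambda_i\|^2-0.15\|h\|^2+0.02\|h_i\|^2+20\zeta_i^2.\end{aligned}$$
The last line uses $2\|h_i\|\|h\|\le\|h_i\|^2+\|h\|^2$ and $2\zeta_i\|h\|\le0.05\|h\|^2+20\zeta_i^2$.

The definition of $q$ gives $q\|\lambda_i\|\le\|w\|_{(K)}+\|\xi_i\|_{(K)}$. With $\varrho=q^2/140$, (14) and Cauchy–Schwarz imply
$$\varrho\|\lambda_i\|^2\le0.05\big(\|h\|^2+\|h_i\|^2+\zeta_i^2\big).$$
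Adding the last two displays,
$$\|\lambda'\|^2+0.1\|h\|^2\le(1-\varrho)\|\lambda_i\|^2+0.07\|h_i\|^2+21\zeta_i^2.$$
We also have $\|\lambda_{i+1}\|^2\le(1+\varrho/2)\|\lambda'\|^2+(1+2/\varrho)\|\tilde n\|^2$ and $\varrho<0.01$. So $V_i=\|\lambda_i\|^2+0.1\|h_i\|^2$ satisfies
$$V_{i+1}\le(1-\varrho/2)V_i-0.01\|h_i\|^2+C\tau_i^2\|x\|^2+C\Delta^2/\varrho.\tag{15}$$

Since $\lambda_1=u/2$ and $h_1=-a$, we have $V_1\le C(\|x\|^2+\Delta^2)$. Splitting the following sum at $j=i/2$ gives
$$(1-\tfrac\varrho2)^{i-1}+\sum_{j<i}(1-\tfrac\varrho2)^{i-1-j}\tau_j^2\le Ce^{-\varrho i/4}+\frac C{\varrho i^2}\le\frac{C'}{\varrho^2i^2}.$$
Unrolling (15) therefore yields $V_i\le C\varrho^{-2}(\|x\|^2/i^2+\Delta^2)$. The first assertion follows from $\|\alpha_i-Dx\|\le\|h_i\|+\Delta$ and $\|D^T\|=1$. Summing (15) instead gives $\limsup_i\frac1i\sum_{j\le i}\|h_j\|^2\le C\Delta^2/\varrho$, which proves the upper bound on $\Gamma$.

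*Step 4: the converse.* Let $x=0$, and choose a unit vector $n$ with $\|B^Tn\|_{(K)}=q$. By Step 3, the sequence $\lambda_i$ is bounded. Each $\alpha_j$ is $K$-sparse and $\sum_{j=1}^i(j+1)=i(i+3)/2$, so
$$\langle n,\lambda_i\rangle=\frac1{i+3}\sum_{j=1}^i(j+1)\big(1-\langle B^Tn,\alpha_j\rangle\big)\ge\frac i2-q\sum_{j=1}^i\|\alpha_j\|.$$
Divide by $i$, apply Cauchy–Schwarz, and let $i\to\infty$. This gives $q\Gamma\ge1/2$. ∎

### Proof 3 (Corollary 2)

Let $\varepsilon=s/N$ and $y=2\log(1/\varepsilon)$. Since $\mathbb P(\gamma^2>r)\le e^{-r/2}$,
$$\mathbb E\|Dg\|_{(K)}^2\le sy+N\,\mathbb E(\gamma^2-y)_+\le sy+2Ne^{-y/2}=2m.$$
For a fixed unit vector $\lambda$, the vector $\sqrt M\Phi^T\lambda$ is distributed as $g$. This proves $\mathbb Eq^2\le2m/M$.

Now apply (8) with $r=\sqrt m$ to $T=\{D^T\beta:\|\beta\|\le1,\ \|\beta\|_0\le4K\}$. Its Gaussian width is $\mathbb E\|Dg\|_{(4K)}\le\sqrt{8m}$. For large $C_0$, we obtain (5) with probability at least $1-2e^{-m}$.

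To bound $q$ from below, define $t_0$ by $2Q(t_0)=\sqrt\varepsilon$. As $\varepsilon\to0$ we have $t_0^2\sim\log(1/\varepsilon)$, so $st_0^2\ge m/2$ when $\varepsilon_0$ is small. Let $Y=\#\{j:|\gamma_j|>t_0\}$. Inequality (6) with $\psi(y)=-\mathbf 1\{|y|>t_0\}$ gives $\mathbb Ee^{-Y/R}\le e^{-\sqrt\varepsilon N/2}$. Hence
$$\mathbb P(Y<K)\le e^{s-\sqrt\varepsilon N/2}.$$
When $Y\ge K$, we have $\|Dg\|_{(K)}^2\ge st_0^2\ge m/2$. So a fixed unit vector $\lambda$ satisfies
$$\|D\Phi^T\lambda\|_{(K)}\ge\sqrt{m/(2M)}\ge1/(2\sqrt{C_0}),$$
except with probability at most $e^{s-\sqrt\varepsilon N/2}$.

Take a net of the unit sphere of $\mathbb R^M$ with radius $1/(8\sqrt{C_0})$ and at most $(1+16\sqrt{C_0})^M$ points. Since $M\le2C_0m$ and $m=N\varepsilon\log(e/\varepsilon)$, the union bound over the net is at most $e^{-m}$ for small $\varepsilon_0$. On the event (5), the map $\lambda\mapsto\|D\Phi^T\lambda\|_{(K)}$ is 2-Lipschitz by (13). Therefore $q\ge1/(4\sqrt{C_0})$. ∎
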